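# A signal-by-signal sharp threshold for multiple change-point detection via top-down isolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for multiple changes in a Gaussian mean, including that of the DAIS algorithm, require spacing times squared jump to be logarithmic in the sample size $T$. This is optimal in the worst case, but we show that many signals need far less. To each piecewise-constant signal $f$ we attach an explicit ratio $\Gamma(f)$ of local energy to local search cost. Suppose that each of the $N$ change-points has strength at least a constant multiple of $\log(N\log T)$. Then the threshold for recovering all of them is exactly $\Gamma(f)=1$. Above it, an $O(T\log T)$ algorithm finds their number and locates them at the optimal rate. Below it, every estimator fails on a small perturbation of $f$. In particular, $\log T$ can be replaced by $\log(N\log T)$ for monotone signals and for signals with well-separated levels, without the algorithm being told of either property.

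## 1 Introduction

Many data sequences, from copy-number profiles to financial records, consist of homogeneous stretches separated by abrupt changes. We study the offline problem of estimating how many changes there are and where they lie. The model is
$$X_t=f_t+\epsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $T\ge2$ and the $\epsilon_t$ are independent $\mathcal N(0,1)$ variables.

Write $(s,e]=\{s+1,\dots,e\}$. The change-points $r_1<\dots<r_N$ are the indices $r$ with $f_r\ne f_{r+1}$, and we put $r_0=0$ and $r_{N+1}=T$. The segment $(r_j,r_{j+1}]$ has length $\ell_j$ and level $\mu_j$. For $1\le j\le N$, the jump, spacing and strength of $r_j$ are
$$\Delta_j=|\mu_j-\mu_{j-1}|,\qquad \delta_j=\min\{\ell_{j-1},\ell_j\},\qquad S_j=\delta_j\Delta_j^2 .$$
Let $\underline\Delta=\min_j\Delta_j$ and $\underline\delta=\min_j\delta_j$.

One family of methods optimizes over segmentations. It includes SMUCE [11] and penalized least squares [20, 21]. Another thresholds a contrast function on intervals chosen to isolate the change-points, as in WBS [12], NOT [5], ID [1] and SeedBS [17].

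The DAIS algorithm of Anastasiou and Loizidou [2] is of the second kind, and grows its intervals around the largest difference of consecutive observations. Their Theorem 1 gives $\hat N=N$ and $\max_j\Delta_j^2|\hat r_j-r_j|=O(\log T)$ with probability $1-O(1/T)$. It has two assumptions. Assumption (A1) is that the largest difference always falls in a favourable position, and Assumption (A2) is that $\underline\delta\,\underline\Delta^2\ge C\log T$.

Stronger guarantees are known for other methods. Cho and Kirch [9] and Verzelen, Fromont, Lerasle and Reynaud-Bouret [20] reduce the localization factor to the optimal order $\log N$. Up to constants, the condition of [20] at confidence level $1-\alpha$ is
$$S_j\ge C\log\frac{T}{\alpha\delta_j}.\tag{2}$$
The best constants in such conditions are studied by Jang and Walther [15] and, under false discovery rate control, by Davis and Walther [10].

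The matching lower bounds exhibit particular hard signals, such as a short bump on a flat baseline [4, 8]. They do not determine what any other signal requires. For example, an iterated logarithm suffices if it is known that $N\le1$ [13, 20].

We introduce an algorithm, CHAIS (CHAin-guided ISolation), and prove the following.

- Theorem 1 gives the conclusion of [2], with the optimal localization rate and no analogue of (A1). Its assumptions follow from (2) with a large constant, but can hold when every $S_j$ is of order $\log\log T$ and (2) demands $\log T$.
- Theorem 2 shows that the main assumption is necessary, with the exact constant, around every signal whose strengths are at least a large multiple of $\log(N\log T)$.

To our knowledge, no such signal-by-signal recovery threshold has been published.

Several ingredients come from earlier work.

- Testing a node of a tree only after rejecting its parent is hierarchical testing [18].
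- Dyadic approximation of intervals is used in [4], and best-path statistics in [3, 7].
- Penalties calibrated by summable weights are standard in model selection [6].
- Keeping the narrowest significant intervals follows [5, 19, 20], and local refitting follows [20].
- Pooling weak blocks in a global test is studied in [16]. An iterated logarithm in the squared-error risk for monotone signals appears in [13].

Section 2 describes the method and Section 3 states the results. Section 4 treats computation and Section 5 concludes. The proofs are in the appendices.

## 2 Methodology

### 2.1 Simple example

Consider three signals whose first and last segments have length at least $T/4$ and whose other segments have length $\delta\ll T$. Condition (2) asks the same of all three.

1. With levels $0,\Delta,0$, the bump must be found among about $T/\delta$ positions. This requires $\delta\Delta^2\approx2\log(T/\delta)$.
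2. With levels $0,2\Delta,\Delta$, the long segments differ in level and reveal where the short one lies. It suffices that $\delta\Delta^2$ be a large multiple of $\log\log(T/\delta)$.
3. With levels $0,\Delta,0,\dots,\Delta,0$ and moderate $N$, the bumps share the cost of one search. The threshold is $\delta\Delta^2\approx(4/N)\log(T/\delta)$.

These statements are made precise in Section 3.3. To exploit the second case, CHAIS searches from coarse to fine scales. To exploit the third, its contrast function collects evidence from many segments at once.

### 2.2 The CHAIS algorithm

The inputs are $\alpha\in(0,1/2]$ and $\eta\in(0,1]$. Put
$$\gamma=\eta/27,\qquad \kappa=\log(24\gamma^{-3/2}),\qquad L=\lceil\log_2T\rceil .$$

A *block* is an interval $(a2^l,(a+1)2^l]$ with integers $a,l\ge0$. A *cell* is a block of length at most $2^L$ that meets $\{1,\dots,T-1\}$. The cells form a binary tree with root $(0,2^L]$. A cell of length $h$ has depth $\lambda(h)=1+\log_2(2^L/h)$.

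For a cell $D=(a,a+h]$, define
$$D^*=(a+1-h,\,a+2h]\cap(0,T],\qquad D^\circ=\{r:\ r,r+1\in D^*\}.$$
Thus $D^*$ contains $(r-h,r+h]\cap(0,T]$ for every $r\in D$. The set $D^\circ$ consists of the points of $\{1,\dots,T-1\}$ within distance $h-1$ of $D$. We call $D$ an *edge cell* if $D^*$ contains $1$ or $T$.

A *chain* for $D$ is a sequence $\mathcal B=(B_1,\dots,B_n)$, $n\ge1$, of disjoint blocks in $D^*$, ordered from left to right and each of length at most $h$. We require that fewer than $2\max\{|B_{q-1}|,|B_q|\}$ points lie between $B_{q-1}$ and $B_q$. With $\log_+=\max\{\log,0\}$, its *descent* is
$$d(\mathcal B)=\log\frac h{|B_1|}+\sum_{q=2}^n\log_+\frac{|B_{q-1}|}{|B_q|}.$$

Let $\bar X_I$ denote the mean of $X$ over $I$. The contrast function and thresholds are
$$C_D=\max_{\mathcal B}\Big\{\frac{1-\gamma}2\sum_{q=1}^n|B_q|(\bar X_{B_q}-\bar X_{D^*})^2-(1+2\gamma)d(\mathcal B)-\kappa n\Big\},\tag{3}$$
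$$\zeta_K(h)=\log\frac{8\lambda(h)^2\min\{6(K+1),\,2^{\lambda(h)}\}}{\alpha}.$$
Here $K$ is a trial upper bound on $N$.

**Algorithm 1 (CHAIS).** Start with $K=1$.

1. *Search.* Visit the root. Flag a visited cell $D$ if $C_D>\zeta_K(|D|)$. Visit the children of each visited cell that is flagged or is an edge cell.
2. *Isolate.* Go through the flagged cells in order of increasing length. Keep $D$ if $D^\circ$ is disjoint from $Q^\circ$ for every cell $Q$ already kept.
3. *Check.* If more than $K$ cells are kept, double $K$ and start afresh. Otherwise let $\hat N$ be their number and $\tilde r_1<\dots<\tilde r_{\hat N}$ their smallest elements. Put $\tilde r_0=0$ and $\tilde r_{\hat N+1}=T$.
4. *Refine.* Put $g_j=\lceil\frac12\min\{\tilde r_j-\tilde r_{j-1},\tilde r_{j+1}-\tilde r_j\}\rceil$. Let $\hat\mu_j^-$ and $\hat\mu_j^+$ be the means of $X$ over $(\tilde r_j-g_j,\tilde r_j]$ and $(\tilde r_j,\tilde r_j+g_j]$. Return as $\hat r_j$ a minimizer, over integers $b$ with $|b-\tilde r_j|<g_j$, of
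$$\sum_{t=\tilde r_j-g_j+1}^{b}(X_t-\hat\mu_j^-)^2+\sum_{t=b+1}^{\tilde r_j+g_j}(X_t-\hat\mu_j^+)^2 .\tag{4}$$

Fewer than $T$ cells can be kept, so at most $L+1$ values of $K$ are tried.

### 2.3 Windows and the cost of isolation

The change-points cut any interval $W\subset(0,T]$ into pieces on which $f$ is constant. Let their lengths be $w_0,\dots,w_m$, and define
$$V(W)=\min_{c\in\mathbb R}\sum_{t\in W}(f_t-c)^2,\qquad H(W)=\sum_{p=1}^m\Big|\log\frac{w_p}{w_{p-1}}\Big| .$$
If $w_0=w_m$, the increases and decreases of $\log w_p$ balance, and so
$$\sum_{p=1}^m\log_+\frac{w_{p-1}}{w_p}=\frac{H(W)}2.\tag{5}$$

A *window* is an interval $W=(r_i-u,\,r_k+u]$, where $1\le i\le k\le N$ and $u$ is a positive integer with
$$\ell_j\le u\ \text{ for } i\le j<k,\qquad u\le\min\{\ell_{i-1},\ell_k\}.$$
A window isolates a group of $m=k-i+1$ change-points, rather than a single one, and has $w_0=w_m=u$. We set
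$$\Gamma(f)=\min\Big\{\frac{V(W)}{H(W)}:\ W\text{ is a window with }H(W)>0\Big\},$$
with $\Gamma(f)=\infty$ if there is no such window. Only windows with $m\ge2$ contribute.

Informally, $V(W)/2$ is the log-likelihood available for finding the group. A piece of length $w_p$ that follows a longer one has about $w_{p-1}/w_p$ distinguishable positions. By (5), about $e^{H(W)/2}$ arrangements must therefore be searched.

## 3 Theory

### 3.1 Consistency

Put
$$M_j=\min\Big\{\frac T{\delta_j},\ N\log_2\frac T{\delta_j}\Big\},\qquad \underline C=\frac{2^{12}\kappa}{\gamma^2}.$$
The constant $\underline C$ depends only on $\eta$. Both of our assumptions concern the signal alone.

**(B1)** $S_j\ge\underline C\log(M_j/\alpha)$ for $j=1,\dots,N$.

**(B2)** $\Gamma(f)\ge1+\eta$.

**Theorem 1.** *Let $X$ follow (1), and apply CHAIS with parameters $\alpha$ and $\eta$.*

*(i) For every signal, $\mathbb P(\hat N>N)\le\alpha$.*

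*(ii) If $N\ge1$ and (B1) and (B2) hold, then*
$$\mathbb P\Big(\hat N=N,\ \ |\hat r_j-r_j|\le\min\Big\{\frac{\delta_j}8,\ \frac{32\log(8N/\alpha)}{\Delta_j^2}\Big\}\text{ for all }j\Big)\ge1-\alpha .\tag{6}$$
*Moreover, there is an event $\Omega\subset\{\hat N=N\}$ of probability at least $1-\alpha$ such that, for all $j$ and $x>0$,*
$$\mathbb P\big(\Omega\cap\{\Delta_j^2|\hat r_j-r_j|\ge x\}\big)\le2e^{-x/32}.\tag{7}$$

The proof is in Appendix A. It uses only that the errors are independent with $\mathbb Ee^{s\epsilon_t}\le e^{s^2/2}$ for all $s$.

### 3.2 Optimality of the assumptions

A lower bound cannot concern one signal alone, because an estimator could simply output that signal. Let $\mathcal F_\rho(f)$ be the set of signals $f'$ of length $T$ that have the same sequence of levels as $f$ and satisfy $|\ell_j'-\ell_j|\le\rho\ell_j$ for all $j$. Define
$$p_\rho(f)=\sup_{\text{estimators}}\ \min_{f'\in\mathcal F_\rho(f)}\mathbb P_{f'}\big(\hat N=N,\ |\hat r_j-r_j'|\le\delta_j'\text{ for all }j\big).$$
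The estimators here may depend on $f$, and the accuracy required of them is weaker than in (6).

**Theorem 2.** *Let $0<\rho\le\eta/5$. Let $f$ satisfy (B1) with $\underline C$ replaced by $C'=\max\{3\underline C,\,40/(\rho\eta)\}$.*

*(i) If $\Gamma(f)\ge1+\eta$, then $p_\rho(f)\ge1-\alpha$, and CHAIS achieves this bound.*

*(ii) If $\Gamma(f)\le1-\eta$, then $p_\rho(f)\le\alpha$.*

Since $\eta$ is arbitrary, the critical value of $\Gamma$ is exactly one.

For fixed $\alpha$, Assumption (B1) asks for at most a multiple of $\log N+\log\log T$. The second term cannot be avoided even for one change-point [13, 20]. The first is needed for almost all change-points of every signal, in the following sense.

**Proposition 1.** *Suppose that $k\ge1$ change-points of $f$ have $S_j\le s$. Every estimator with the property in Theorem 1(i) satisfies $\mathbb P_f(\hat N=N)\le\alpha+\sqrt{e^s/(2k)}$.*

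Hence, for $\alpha\le1/4$, such an estimator can count correctly with probability $1-\alpha$ only if at most $2\sqrt N$ change-points have $S_j\le\frac12\log N$. Both results are proved in Appendix B.

### 3.3 Signals that need less than $\log T$

**Corollary 1.** *Under (B1), each of the following implies (B2), and hence (6) and (7).*

*(a) For all $j$,*
$$\frac{\ell_{j-1}\ell_j}{\ell_{j-1}+\ell_j}\Delta_j^2\ge2(1+\eta)\Big|\log\frac{\ell_j}{\ell_{j-1}}\Big| .$$

*(b) The signal is monotone.*

*(c) The levels are pairwise distinct and $\underline\delta\,\underline\Delta^2\ge16\log(NR^2)$, where $R=\underline\Delta/\min_{a\ne b}|\mu_a-\mu_b|$.*

*(d) For some $\beta\ge1$, we have $\ell_1,\dots,\ell_{N-1}\le\beta\underline\delta$ and $\underline\delta\,\underline\Delta^2\ge8\log\beta+16N^{-1}\log(T/\underline\delta)$.*

The proof is in Appendix C.

**Comparison with earlier conditions.** Part (a) replaces $T$ in (2) by the length of the longer adjacent segment. Its left side is at least $S_j/2$, so (2) with $C=\underline C$ implies both (B1) and (a). Taking $\alpha=1/T$, the conclusion of Theorem 1 of [2] therefore holds for CHAIS under $\underline\delta\,\underline\Delta^2\ge2\underline C\log T$ alone.

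**Distinct levels.** By (c), it is enough that
$$\underline\delta\,\underline\Delta^2\ge\underline C\log\frac{RN\log_2T}{\alpha},$$
wherever the change-points lie. If the levels are drawn independently and uniformly from an interval, a union bound over pairs gives $R\le(N+1)^2/\alpha$ with probability at least $1-\alpha$. For such signals, with $\alpha$ fixed and $N$ at most a power of $\log T$, the requirement is of order $\log\log T$.

**Bursts.** Since $\log y\le\log N+y/N$, part (d) with $\beta$ fixed shows that a large multiple of $\log(N/\alpha)+N^{-1}\log(T/\underline\delta)$ suffices.

For the third signal of Section 2.1 the threshold can be found exactly. Let $x=T/\delta\to\infty$ and $N=o(\log x/\log\log x)$. A window with $H(W)>0$ contains all the change-points, and
$$H(W)=2\log\frac u\delta,\qquad V(W)=\frac{N\delta\Delta^2}2\Big(1-\frac{N\delta}{2|W|}\Big).$$
The bracket is at least $1/2$, and it tends to one uniformly over $u\ge\delta\sqrt x$. The largest admissible $u$ lies in $[T/4,T]$. It follows that
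$$\Gamma(f)=(1+o(1))\frac{N\delta\Delta^2}{4\log x}.$$
If $\delta\Delta^2=(c/N)\log x$, with $c$ and $\alpha$ fixed, then (B1) eventually holds with any fixed constant. By Theorem 2, the critical value is $c=4$. The case $N=2$ recovers the classical constant for a bump [4, 8].

## 4 Computational complexity and practicalities

### 4.1 Computational complexity

CHAIS uses $O(T\log T)$ arithmetic operations on every input.

Fix a cell $D$ of length $h$. For a block $B$ with $|B|\le h$, let $F(B)$ be the maximum in (3) over chains starting at $B$, with the term $\log(h/|B_1|)$ omitted from the descent. Set $F(B)=-\infty$ if $B\not\subset D^*$. Let $B^+$ and $B^{++}$ be the next two blocks of the same length. With $B'$ ranging over blocks, put
$$F_\downarrow(B)=\max_{B'\subseteq B}\Big\{F(B')-(1+2\gamma)\log\frac{|B|}{|B'|}\Big\},\qquad F_\uparrow(B)=\max_{B'\supseteq B,\ |B'|\le h}\max\{F(B'^{+}),F(B'^{++})\}.$$
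A block may follow $B$ in a chain exactly when it lies in $D^*$ and is either contained in $B^+\cup B^{++}$ or appears in $F_\uparrow(B)$. Hence, for $B\subset D^*$,
$$F(B)=\tfrac{1-\gamma}2|B|(\bar X_B-\bar X_{D^*})^2-\kappa+\max\{0,F_\uparrow(B),F_\downarrow(B^+),F_\downarrow(B^{++})\}.$$
This recursion refers only to blocks to the right of $B$. The values $F_\downarrow$ and $F_\uparrow$ are updated in constant time from the children and the parent, respectively. Finally, $C_D$ is the largest value of $F_\downarrow$ over the blocks of length $h$ that meet $D^*$. Given cumulative sums, $C_D$ costs $O(h)$, so all contrasts together cost $O(T\log T)$.

Each value of $K$ then costs $O(T)$. For the isolation step, mark each cell when it first meets a kept set. A set $D^\circ$ is a union of $O(1+\log h)$ blocks, so its disjointness can be checked in that time, and $\sum_h(2^L/h)(1+\log h)=O(T)$. The refinement also costs $O(T)$.

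### 4.2 Parameter selection

No information on $N$, the spacings or the jumps is needed. The choice $\eta=1$ gives all the rates above. A smaller $\eta$ brings (B2) closer to the exact threshold, at the price of $\underline C=O(\eta^{-2}\log(2/\eta))$. The constants were chosen to keep the proofs short, and we make no claim about performance in small samples.

## 5 Conclusions

Once each change-point has strength of order $\log(N\log T)$, recovery is decided by comparing $V(W)$ with $H(W)$ over the windows of the signal. The critical ratio is one, and an $O(T\log T)$ algorithm attains it.

The results have limits. The constant in (B1) is not sharp, so we do not improve worst-case constants such as those in [15]. Theorem 2(ii) concerns locating the change-points, and we have not proved its analogue for counting alone. The noise level is assumed known. Unlike [20], we guarantee only Theorem 1(i) when some change-points are too weak to be found.

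## Appendix A. Proof of Theorem 1

We have $\gamma\le1/27$ and $\kappa>8$. Since $\delta_j\le T/2$ and $\sum_j\delta_j\le T$,
$$M_j\ge\min\Big\{N,\frac T{\delta_j}\Big\},\qquad M_j\ge\log_2\frac T{\delta_j}\ge1,\qquad \sum_j\frac1{M_j}\le\sum_j\Big(\frac{\delta_j}T+\frac1N\Big)\le2 .\tag{8}$$
In particular, $M_j/\alpha\ge2$. We need three lemmas.

**Lemma 1.** *A window with change-points $r_i,\dots,r_k$ and $m\ge2$ satisfies $\min\{w_{p-1},w_p\}=\delta_{i+p-1}$ for $1\le p\le m$, and*
$$V(W)\ge\frac12\sum_{p=1}^m\frac{w_{p-1}w_p}{w_{p-1}+w_p}\Delta_{i+p-1}^2\ge\frac14\sum_{a=i}^kS_a .$$

*Proof.* The first claim follows from the constraints on $u$. For the second, apply
$$w(x-c)^2+w'(y-c)^2\ge\frac{ww'}{w+w'}(x-y)^2\tag{9}$$
to each pair of adjacent pieces. Every piece is used at most twice, and $ww'/(w+w')\ge\min\{w,w'\}/2$. ∎

For a chain $\mathcal B$, define the linear map $(Ax)_q=|B_q|^{1/2}(\bar x_{B_q}-\bar x_{D^*})$. It centres $x$ on $D^*$ and then takes inner products with orthonormal vectors, so $\|A\|\le1$. The sum of squares in (3) is $\|AX\|^2$.

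**Lemma 2.** *If $f$ is constant on $D^*$, then $\mathbb P(C_D>z)\le e^{-z}$ for all $z$.*

*Proof.* Here $AX=A\epsilon$. We linearize as in [14], using an independent standard Gaussian vector $Z\in\mathbb R^n$:
$$\mathbb Ee^{(1-\gamma)\|A\epsilon\|^2/2}=\mathbb Ee^{\sqrt{1-\gamma}\,\langle A^\top Z,\epsilon\rangle}\le\mathbb Ee^{(1-\gamma)\|Z\|^2/2}=\gamma^{-n/2}.$$

Fix the block lengths $2^{l_1},\dots,2^{l_n}$, which determine the descent $d$, and write $h=2^{l_0}$. There are at most $3h/|B_1|$ choices of $B_1$. Given $B_{q-1}$, there are at most $2\max\{1,|B_{q-1}|/|B_q|\}$ choices of $B_q$. So at most $3^ne^d$ chains have these lengths.

Since $l_n\le l_0$, the total increase of $(l_q)$ is at most its total decrease. This gives $2d\ge(\log2)\sum_{q=1}^n|l_q-l_{q-1}|$. Also,
$$\sum_{x\in\mathbb Z}2^{-\gamma|x|}\le1+\frac2{\gamma\log2}\le\frac4\gamma .$$
Therefore the sum of $e^{-(1+2\gamma)d(\mathcal B)}$ over chains with $n$ blocks is at most $(12/\gamma)^n$, and
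$$\mathbb Ee^{C_D}\le\sum_{n\ge1}\big(12\gamma^{-3/2}e^{-\kappa}\big)^n=\sum_{n\ge1}2^{-n}=1 .$$
Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $D$ be a cell of length $h$. Let $W\subset D^*$ be an interval with $m\ge1$, $w_0=w_m$, $\max_pw_p\le h$ and $H(W)\le(1-9\gamma)V(W)+m$. Then, with probability at least $1-e^{-\gamma^2V(W)/4}$,*
$$C_D\ge\gamma V(W)-\frac{5\kappa}\gamma m-2\log\frac h{w_0}.$$

*Proof.* Write $V=V(W)$ and $H=H(W)$. Let $b_p$ be the largest power of two not exceeding $\max\{1,\gamma w_p\}$, and take all blocks of length $b_p$ inside piece $p$. There is at least one such block and there are at most $2/\gamma$. They miss at most $b_p-1\le\gamma w_p$ points at each end of the piece.

Taken over all $p$, these blocks therefore form a chain, with $n\le4m/\gamma$. We have $b_0\ge\gamma w_0/2$ and $b_{p-1}/b_p\le2\max\{1,w_{p-1}/w_p\}$. By (5),
$$d(\mathcal B)\le\log\frac h{w_0}+\log\frac2\gamma+\frac H2+m\log2 .$$

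Put $\theta=Af$. The blocks cover a fraction at least $1-2\gamma$ of every piece, so
$$\|\theta\|^2\ge(1-2\gamma)\sum_{t\in W}(f_t-\bar f_{D^*})^2\ge(1-2\gamma)V .$$
The event $\langle A^\top\theta,\epsilon\rangle<-\gamma\|\theta\|^2$ has probability at most $e^{-\gamma^2\|\theta\|^2/2}\le e^{-\gamma^2V/4}$. Outside it,
$$\|AX\|^2\ge\|\theta\|^2+2\langle A^\top\theta,\epsilon\rangle\ge(1-2\gamma)^2V .$$

Now $(1-\gamma)(1-2\gamma)^2\ge1-5\gamma$ and $(1+2\gamma)(1-9\gamma)\le1-7\gamma$. Substituting in (3),
$$C_D\ge\gamma V-(1+2\gamma)\Big(\frac m2+m\log2+\log\frac2\gamma+\log\frac h{w_0}\Big)-\frac{4\kappa}\gamma m .$$
The claim follows because $\frac12+\log2+\log(2/\gamma)\le\kappa$ and $1+2\gamma\le2\le1/\gamma$. ∎

The proof of the theorem has six steps. Step 1 excludes false flags. Steps 2 and 3 show that the search reaches every change-point, and Step 4 shows that each is isolated exactly once. Steps 5 and 6 analyse the refinement.

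For use in Theorem 2, we prove part (ii) under (B1) and the following relaxation of (B2):
$$f\in\mathcal F_{\eta/5}(f^0)\quad\text{for some }f^0\text{ with }\Gamma(f^0)\ge1+\eta.\tag{10}$$

**Step 1.** Call a cell *active* if it is an edge cell or if $D^\circ$ contains a change-point. At each depth there are at most three edge cells, and each change-point lies in $D^\circ$ for at most three cells.

Call a cell *eligible* if it is the root or a child of an active cell. This is a deterministic family, with at most $\min\{6(N+1),2^\lambda\}$ members at depth $\lambda$. Let $\Omega_1$ be the event that $C_D\le\zeta_N(|D|)$ for every eligible $D$ such that $f$ is constant on $D^*$. By Lemma 2,
$$\mathbb P(\Omega_1^c)\le\sum_{\lambda\ge1}\frac\alpha{8\lambda^2}\le\frac\alpha4 .$$

Suppose that $\Omega_1$ holds and $K\ge N$, so that $\zeta_K\ge\zeta_N$. By induction on the depth, every visited cell is eligible and every flagged cell has a change-point in $D^\circ$. The kept sets are disjoint, so at most $N$ cells are kept. If instead the algorithm stops at some $K<N$, then $\hat N\le K<N$. This proves (i).

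**Step 2.** Let $h_j$ be the largest power of two not exceeding $\max\{1,\delta_j/64\}$. Then
$$\delta_j/128\le h_j\le\delta_j,\qquad h_j-1\le\delta_j/64 .$$
For a power of two $h\in[h_j,2^L]$, let $D_j(h)$ be the cell of length $h$ containing $r_j$. We claim that at least one of the following holds.

(E) $h>h_j$ and $D_j(h)$ is an edge cell.

(I) Some interval $W$ satisfies the hypotheses of Lemma 3 for $D_j(h)$. Its change-points $r_i,\dots,r_k$ include $r_j$, and
$$\frac h{w_0}\le5M_j,\qquad V(W)\ge\frac1{256}\sum_{a=i}^kS_a .\tag{11}$$

First let $h<4N\delta_j$, which includes the case $h=h_j$. Take $W=(r_j-w,r_j+w]$ with $w=\min\{h,\delta_j\}$. Then $H(W)=0$ and $V(W)=w\Delta_j^2/2\ge S_j/256$. Also $h/w\le\min\{4N,2T/\delta_j\}$. By (8), (I) holds.

Now let $h\ge4N\delta_j$. Put $\rho=\eta/5$ and $u=\lfloor h/(2N)\rfloor$, and mark quantities belonging to $f^0$ by a superscript $0$. Then $u\ge2\delta_j\ge\delta_j^0$. Take the longest run of indices $0\le i\le j\le k\le N+1$ such that $\ell_a^0\le u$ for $i\le a<k$. We have $k>i$, and $\ell_a\le2u$ for $i\le a<k$.

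If $i=0$, then $r_j\le2Nu\le h$. If $k=N+1$, then likewise $T-r_j\le h$. In either case (E) holds.

Otherwise $W^0=(r_i^0-u,r_k^0+u]$ is a window of $f^0$ with $m\ge2$. Put $w=\lceil(1-\rho)u\rceil$, which is at most $\min\{u,\ell_{i-1},\ell_k\}$, and let $W=(r_i-w,r_k+w]$. Its pieces have length at most $2u\le h$. It lies in $(r_j-2Nu,r_j+2Nu]$, and hence in $D_j(h)^*$. Moreover, $w\ge\max\{h/(5N),\delta_j\}$, so $h/w\le5M_j$.

Each piece of $W$ has the same level as the corresponding piece of $W^0$, and the ratio of their lengths lies in $[1-\rho,1+\rho]$. By Lemma 1,
$$V(W)\ge(1-\rho)V^0(W^0)\ge\frac{1-\rho}{4(1+\rho)}\sum_{a=i}^kS_a\ge\frac16\sum_{a=i}^kS_a .$$
By (10),
$$H(W)\le H^0(W^0)+m\log\frac{1+\rho}{1-\rho}\le\frac{V(W)}{(1-\eta/5)(1+\eta)}+m\le\Big(1-\frac\eta3\Big)V(W)+m .$$
Since $\eta/3=9\gamma$, (I) holds.

**Step 3.** For $h\ge h_j$ we have $2^{\lambda(h)}\le512T/\delta_j$. Hence $\lambda(h)\le10\log_2(T/\delta_j)\le10M_j$. In particular, each $j$ contributes at most $10M_j$ scales.

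For each pair $(j,h)$ satisfying (I), fix the interval $W$. Let $\Omega_2$ be the event that the conclusion of Lemma 3 holds for all these pairs. By (B1) and (11), $\gamma^2V(W)/4\ge4\kappa\log(M_j/\alpha)$. Using (8),
$$\mathbb P(\Omega_2^c)\le\sum_j10M_j(\alpha/M_j)^{32}\le\frac\alpha4 .$$

For $K\le2N$ we have $\min\{6(K+1),2^{\lambda(h)}\}\le512M_j$, and so
$$\zeta_K(h)+2\log\frac h{w_0}\le\log\frac{2^{24}M_j^5}\alpha\le29\log\frac{M_j}\alpha .$$
On the other hand, (B1) and (11) give
$$\gamma V(W)\ge\frac{16\kappa}\gamma\sum_{a=i}^k\log\frac{M_a}\alpha\ge\frac{8\kappa}\gamma\Big(m\log2+\log\frac{M_j}\alpha\Big)>\frac{5\kappa}\gamma m+29\log\frac{M_j}\alpha .$$
On $\Omega_2$, therefore, $C_{D_j(h)}>\zeta_K(h)$ whenever (I) holds and $K\le2N$. Descending from the root, every $D_j(h)$ with $h\ge h_j$ is visited, and $D_j(h_j)$ is flagged.

**Step 4.** Work on $\Omega_1\cap\Omega_2$, with $K\le2N$. By the isolation rule, some kept cell $Q_j$ has $|Q_j|\le h_j$ and $Q_j^\circ\cap D_j(h_j)^\circ\ne\emptyset$.

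The points of $D_j(h_j)^\circ$ lie within $2(h_j-1)$ of $r_j$, and $Q_j^\circ$ has diameter at most $3(h_j-1)$. So all of $Q_j^\circ$ lies within $5\delta_j/64<\delta_j/2$ of $r_j$. The cells $Q_1,\dots,Q_N$ are thus distinct, and the algorithm cannot stop at any $K<N$.

The first trial value $K\ge N$ is at most $2N$. By Step 1, exactly $N$ cells are kept for this value, so $\hat N=N$. Also, $Q_j^\circ$ contains a change-point, which can only be $r_j$. Hence
$$|\tilde r_j-r_j|\le2(h_j-1)\le\delta_j/32 .\tag{12}$$

**Step 5.** By (12), each $\tilde r_{j+1}-\tilde r_j$ is within $\ell_j/16$ of $\ell_j$. Consequently,
$$\tfrac{15}{32}\delta_j\le g_j\le\tfrac{17}{32}\delta_j+\tfrac12,\qquad |\tilde r_j-r_j|\le g_j/15 .$$
The integer $g_j+|\tilde r_j-r_j|$ is less than $\delta_j+1$. So (4) uses only observations in $(r_j-\delta_j,r_j+\delta_j]$. The value $b=r_j$ is admissible.

Let $\Omega_3$ be the event that, for all $j$ and $1\le y\le\delta_j$, the sums of $\epsilon_t$ over $(r_j,r_j+y]$ and over $(r_j-y,r_j]$ are at most $\delta_j\Delta_j/32$ in absolute value. Doob's maximal inequality, (B1) and (8) give
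$$\mathbb P(\Omega_3^c)\le\sum_j4e^{-S_j/2048}\le\sum_j4(\alpha/M_j)^{32}\le\frac\alpha4 .$$

Put $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$, so that $\mathbb P(\Omega)\ge1-3\alpha/4$. On $\Omega$, observations from the wrong segment shift $\hat\mu_j^\pm$ by at most $\Delta_j/15$. The noise contributes at most $\delta_j\Delta_j/(16g_j)\le2\Delta_j/15$. Thus
$$|\hat\mu_j^--\mu_{j-1}|\le\Delta_j/5,\qquad|\hat\mu_j^+-\mu_j|\le\Delta_j/5 .$$

**Step 6.** Work on $\Omega$, and assume by symmetry that $\mu_j>\mu_{j-1}$. Then $\hat\mu_j^+>\hat\mu_j^-$, and their midpoint $c$ satisfies $\mu_j-c\ge\Delta_j/4$ and $c-\mu_{j-1}\ge\Delta_j/4$.

Suppose that $\hat r_j=r_j+y$ with $y\ge1$. Comparing (4) at $\hat r_j$ and at $r_j$ gives $\sum_{t=r_j+1}^{r_j+y}(X_t-c)\le0$. Hence
$$Y_y:=-\sum_{t=r_j+1}^{r_j+y}\epsilon_t\ge\frac{y\Delta_j}4 .$$
On $\Omega_3$ this forces $y\le\delta_j/8$.

If also $y\Delta_j^2\ge x$, the nonnegative supermartingale $\exp(\Delta_jY_y/4-y\Delta_j^2/32)$, which starts at one, reaches $e^{x/32}$. This has probability at most $e^{-x/32}$. Errors to the left are treated in the same way, which proves (7).

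Finally, take $x=32\log(8N/\alpha)$ and sum over $j$. This adds at most $\alpha/4$ to the failure probability and proves (6). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2(i).** Every $f'\in\mathcal F_\rho(f)$ has $S_j'\ge\frac45S_j$ and $M_j'\le2M_j$. The latter gives $\log(M_j'/\alpha)\le2\log(M_j/\alpha)$. Since $C'\ge3\underline C$, the signal $f'$ satisfies (B1). It satisfies (10) with $f^0=f$, so Appendix A applies. ∎

**Proof of Theorem 2(ii).** Choose a window $W$ with $V=V(W)\le(1-\eta)H$, where $H=H(W)>0$. Then $m\ge2$ and $H\ge(1+\eta)V$. Let its change-points be $r_i,\dots,r_k$.

**Step 1.** Draw independent variables $U_0,\dots,U_{m-1}$, with $U_p$ uniform on $\{0,\dots,\lfloor\rho w_p/m\rfloor\}$. Shorten piece $p$ by $U_p$ for each $p<m$, and lengthen the last piece by $\sum_pU_p\le\rho u$. Keep all levels, and keep $f$ unchanged outside $W$. The resulting signal $f^U$ lies in $\mathcal F_\rho(f)$.

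Let $f^\flat$ equal $\bar f_W$ on $W$ and $f$ elsewhere. No piece has grown by more than a factor $1+\rho$, so
$$\|f^U-f^\flat\|^2\le(1+\rho)V .$$

**Step 2.** Fix an estimator, and let $\mathcal E$ be the event that it succeeds for $f^U$ in the sense used to define $p_\rho(f)$. Let $\mathbb Q$ be the law under which the data have mean $f^\flat$ and are independent of $U$.

By Lemma 1, the spacing of change-point $i+p-1$ of $f^U$ is at most $(1+\rho)w_p$. So $\mathcal E$ implies
$$\big|\hat r_{i+p-1}-r_{i+p-1}+U_0+\dots+U_{p-1}\big|\le\tfrac32w_p,\qquad p=1,\dots,m .$$
Condition on the estimator's output and on $U_0,\dots,U_{p-2}$. The $p$th inequality then allows at most $4w_p$ values of $U_{p-1}$, out of at least $\rho w_{p-1}/m$. Its conditional probability under $\mathbb Q$ is therefore at most $(4m/\rho)\min\{1,w_p/w_{p-1}\}$. Multiplying these bounds and using (5),
$$\mathbb Q(\mathcal E)\le(4m/\rho)^me^{-H/2}.$$

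**Step 3.** Let $\Lambda$ be the likelihood ratio of $f^U$ to $f^\flat$. For Gaussian noise,
$$\mathbb E_{\mathbb Q}(\Lambda^{1+\rho}\mid U)=\exp\{\rho(1+\rho)\|f^U-f^\flat\|^2/2\}.$$
By Hölder's inequality, the success probability averaged over $U$ satisfies
$$\mathbb E_{\mathbb Q}(\Lambda\mathbf 1_{\mathcal E})\le\exp\Big\{\frac\rho{2(1+\rho)}\Big[(1+\rho)^2V-H+2m\log\frac{4m}\rho\Big]\Big\}.\tag{13}$$

Lemma 1, (8) and the inequality of arithmetic and geometric means give
$$V\ge\frac{C'}4\sum_{a=i}^k\log\frac{M_a}\alpha\ge\frac{10m}{\rho\eta}\log\frac m{2\alpha}.\tag{14}$$
Note that $m/(2\alpha)\ge\max\{m,1/\alpha\}$. For $m\ge2$ and $\rho\le1/5$,
$$\log\frac{4m}\rho\le\log_2\Big(\frac8\rho\Big)\log m\le\frac{5}{4\rho}\log m .$$
By (14), it follows that $2m\log(4m/\rho)\le\eta V/4$.

Also $(1+\rho)^2\le1+\eta/2$, so the square bracket in (13) is at most $-\eta V/4$. The right side of (13) is then at most $e^{-\rho\eta V/12}$, which is at most $\alpha$ by (14). The minimum over $\mathcal F_\rho(f)$ does not exceed the average over $U$. ∎

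**Proof of Proposition 1.** Among the $k$ indices, choose a set $J$ of at least $k/2$ with the same parity. For $j\in J$, consider the two segments adjacent to $r_j$. Obtain $f^{(j)}$ by giving the shorter one the level of the other, breaking ties arbitrarily.

Each $f^{(j)}$ has fewer than $N$ change-points, and $\|f^{(j)}-f\|^2=S_j$. The vectors $f^{(j)}-f$ have disjoint supports. The uniform mixture $\bar{\mathbb P}$ of the laws $\mathbb P_{f^{(j)}}$ therefore satisfies $\bar{\mathbb P}(\hat N=N)\le\alpha$ and
$$\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_f)=\frac1{|J|^2}\sum_{j\in J}(e^{S_j}-1)\le\frac{2e^s}k .$$
The total variation distance is at most half the square root of this quantity. ∎

## Appendix C. Proof of Corollary 1

Fix a window with $m\ge2$, and write $V=V(W)$, $H=H(W)$ and $S=\underline\delta\,\underline\Delta^2$. Lemma 1 gives $V\ge mS/4$. It also gives $H\le\sum_{a=i}^k\log(u/\delta_a)$, since no piece is longer than $u$.

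**(a)** The function $\varphi(x)=(1+1/x)\log x$ is increasing on $[1,\infty)$. The hypothesis reads $S_j\ge2(1+\eta)\varphi(x_j)$, where $x_j=\max\{\ell_{j-1},\ell_j\}/\delta_j$. Restricting to the window leaves $\delta_j$ unchanged and cannot increase $x_j$. So the hypothesis also holds with piece lengths in place of segment lengths. Summing over $p$ and using Lemma 1 gives $V\ge(1+\eta)H$.

**(b)** For a monotone signal and $s<t$, we have $(f_t-f_s)^2\ge\sum_{a:\,s\le r_a<t}\Delta_a^2$. Each change-point of $W$ has at least $u$ points of $W$ on either side, so it separates at least $u|W|/2$ pairs. Since $S_a\ge4$ by (B1),
$$V=\frac1{|W|}\sum_{s,t\in W,\ s<t}(f_t-f_s)^2\ge\frac u2\sum_{a=i}^k\Delta_a^2\ge2\sum_{a=i}^k\frac u{\delta_a}\ge2H .$$

**(c)** Put $y=u/(m\underline\delta R^2)$. Applying (9) to the first and last pieces gives $V\ge u\underline\Delta^2/(2R^2)=mSy/2$. Averaging this with $V\ge mS/4$ yields $V\ge mS(1/8+y/4)$. On the other hand,
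$$H\le m\log(u/\underline\delta)\le m\{\log(NR^2)+y\}.$$
Since $N\ge2$ and $R\ge1$, we have $S\ge16\log(NR^2)\ge8$. Hence $V\ge2H$.

**(d)** If $m<N$, an end piece of $W$ lies in an inner segment. Then $u\le\beta\underline\delta$ and $H\le m\log\beta$. If $m=N$, then $H\le N\log\beta+2\log(T/\underline\delta)$. In both cases $V\ge mS/4\ge2H$. ∎

## References

[1] A. Anastasiou and P. Fryzlewicz. Detecting multiple generalized change-points by isolating single ones. *Metrika* 85, 2022.

[2] A. Anastasiou and S. Loizidou. Data-adaptive structural change-point detection via isolation. *Statistics and Computing*, 2025. arXiv:2404.19344.

[3] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36, 2008.

[4] E. Arias-Castro, D. L. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* 51, 2005.

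[5] R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81, 2019.

[6] L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.* 3, 2001.

[7] E. J. Candès, P. R. Charlton and H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. *Appl. Comput. Harmon. Anal.* 24, 2008.

[8] H. P. Chan and G. Walther. Detection with the scan and the average likelihood ratio. *Statist. Sinica* 23, 2013.

[9] H. Cho and C. Kirch. Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* 74, 2022.

[10] L. Davis and G. Walther. An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219, 2026.

[11] K. Frick, A. Munk and H. Sieling. Multiscale change point inference. *J. R. Stat. Soc. B* 76, 2014.

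[12] P. Fryzlewicz. Wild binary segmentation for multiple change-point detection. *Ann. Statist.* 42, 2014.

[13] C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48, 2020.

[14] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[15] J. Jang and G. Walther. Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866, 2024.

[16] J. Kou and G. Walther. Large-scale inference with block structure. *Ann. Statist.* 50, 2022.

[17] S. Kovács, P. Bühlmann, H. Li and A. Munk. Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika* 110, 2023.

[18] N. Meinshausen. Hierarchical testing of variable importance. *Biometrika* 95, 2008.

[19] E. Pilliat, A. Carpentier and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17, 2023.

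[20] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.* 51, 2023.

[21] D. Wang, Y. Yu and A. Rinaldo. Univariate mean change point detection: penalization, CUSUM and optimality. *Electron. J. Stat.* 14, 2020.
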